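# A Short Proof of Robust Recovery in Compressed Imaging Mass Spectrometry

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bartels, Dülk, Trede, Alexandrov and Maaß proved that a hyperspectral datacube is robustly recovered by joint $\ell_1$ and total variation minimization, provided that the compressed spectra are supplemented by shifted measurements of each image and three restricted isometry assumptions hold. We give a short, self-contained proof of their theorem. It rests on the observation that the shifted measurements control the images themselves as well as their gradients. The two assumptions involving the dictionary can therefore be dropped, and the constants do not depend on it. The remaining step is one variance computation in the spirit of Maurey's empirical method. One of the original estimates is printed without a constant. We supply it and show that, for $c$ channels, its noise term must carry a factor of order $\sqrt c$.

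AMS classification scheme numbers: 94A12, 68U10

## 1. Introduction

### 1.1. Compressed sensing in imaging mass spectrometry

Imaging mass spectrometry records a spectrum with $c$ channels at each of $n=n_xn_y$ pixels. In the model of [1], the data are written as $X^T=\Psi\Lambda$, with a dictionary $\Psi$ of peak shapes and a coefficient matrix $\Lambda\in\mathbb R^{c\times n}$. Spectra have few peaks, so $\Lambda$ is compressible. Its rows, viewed as images $\Lambda_1,\dots,\Lambda_c$, also have compressible gradients. Given linear measurements $Y=\mathcal M(\Lambda)+Z$ with $\|Z\|_F\le\varepsilon$, one computes

$$
\Lambda^\diamond\in\operatorname*{argmin}_{W\in\mathbb R^{c\times n}}\ \|W\|_1+\sum_{i=1}^c\|W_i\|_{TV}\quad\text{subject to}\quad\|\mathcal M(W)-Y\|_F\le\varepsilon. \tag{1.1}
$$

The main result of [1], theorem 3.6 there, bounds the error $\Lambda^\diamond-\Lambda$. Its operator $\mathcal M$ consists of compressed spectra and of shifted measurements of each image.

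### 1.2. Earlier proofs and related work

The proof in [1] extends that of Needell and Ward [2], from whom the shifted measurements are taken, and goes back to Candès, Romberg and Tao [3]. The gradient error is controlled by the restricted isometry property (RIP) of the shifted measurements. The coefficient error is controlled by a dictionary version of the RIP together with a condition number of $\Psi$. To combine the two, the entries of each error are sorted and cut into blocks, and the leading and the remaining blocks are estimated separately. We know of no other proof of this theorem. The textbook route from the RIP to robust recovery [4, chapters 4 and 6] also uses sorted blocks, together with a restricted orthogonality estimate.

Maurey's empirical method [5] is another way to pass from sparse vectors to general ones. It underlies the transfer principle of Oliveira [6, lemma 5.1] and its version by Lecué and Mendelson [7, lemma 2.7]. Rudelson and Zhou [8, section 2] apply the method while leaving the leading coordinates untouched. Our lemma 3.1 is the computation of [6, 7] with this modification, and we claim no novelty for the method.

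### 1.3. Contributions and paper organization

Our main observation is that a zero-padded test function simply measures a cropped image. Two crops cover the image, and their difference is a directional derivative. A single inequality, applied to crops and to derivatives, therefore controls both terms of (1.1). The dictionary, its two isometry properties and its condition number disappear from the proof. So do sorting, block decompositions and separate estimates for head and tail.

Section 2 fixes the notation. The complete proof consists of lemma 3.1 and theorem 3.2, and it uses no outside result. In section 3.3 we read off the theorem of [1] and correct the missing constant. Section 3.4 is a complement: if the two dictionary assumptions hold at a larger order, the same lemma gives robust recovery without the shifted measurements. Section 4 concludes.

## 2. Preliminaries

All norms are taken entrywise, and $\|\cdot\|_F=\|\cdot\|_2$ is the Euclidean norm. For a set $S$ of positions, $x_S$ agrees with $x$ on $S$ and vanishes elsewhere. An array is *$s$-sparse* if it has at most $s$ nonzero entries.

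Let $n_x,n_y\ge2$; degenerate images are treated in remark 3.6. For a matrix $W$, let $W^+$ and $W^-$ be the *crops* obtained by deleting the first and the last row, respectively. The directional derivatives of an image $W\in\mathbb R^{n_x\times n_y}$ are

$$
W_x=W^+-W^-,\qquad W_y^T=(W^T)^+-(W^T)^-. \tag{2.1}
$$

We set $\nabla W=(W_x,W_y^T)$ and $\|W\|_{TV}=\|\nabla W\|_1$. The gradient in [1] differs from this only by the arrangement of the entries and by additional zeros. For $\Lambda\in\mathbb R^{c\times n}$ we write $\nabla\Lambda=(\nabla\Lambda_1,\dots,\nabla\Lambda_c)$, so that $\|\nabla\Lambda\|_F^2=\sum_i\|\nabla\Lambda_i\|_F^2$.

**Definition 2.1.** A linear map $A$ has the *RIP of order $s$ and level $\delta$* if

$$
(1-\delta)\|z\|_2^2\le\|Az\|_2^2\le(1+\delta)\|z\|_2^2\quad\text{for all $s$-sparse }z.
$$

The next notions are not used in the proof of theorem 3.2.

**Definition 2.2.** Let $\Psi\in\mathbb R^{c\times c}$, $\Phi\in\mathbb R^{m_2\times n}$ and $\mathcal D_{\Phi,\Psi}X=\Phi X^T\Psi^T$. The dictionary $\Psi$ has the *A-RIP of order $s$* with constants $0<\mathcal L\le\mathcal U$ if

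$$
\mathcal L\|X\|_F\le\|\Psi X\|_F\le\mathcal U\|X\|_F\quad\text{for all $s$-sparse }X\in\mathbb R^{c\times n}.
$$

In this case we put $\xi=\mathcal U/\mathcal L$. The map $\mathcal D_{\Phi,\Psi}$ has the *D-RIP of order $s$ and level $\delta$* if, for the same $X$,

$$
(1-\delta)\|\Psi X\|_F^2\le\|\mathcal D_{\Phi,\Psi}X\|_F^2\le(1+\delta)\|\Psi X\|_F^2 .
$$

## 3. Robust recovery

### 3.1. The measurements

Let $\mathcal A:\mathbb R^{(n_x-1)\times n_y}\to\mathbb R^{m_1}$ and $\mathcal A':\mathbb R^{(n_y-1)\times n_x}\to\mathbb R^{m_1}$ be linear. The shifted measurements $\mathcal A^0,\mathcal A_0,\mathcal A'^0,\mathcal A'_0$ of [1, 2] arise by adding a zero row above or below each test matrix of $\mathcal A$ and $\mathcal A'$. The primed ones act on the transposed image. Adding a zero row to a test matrix is the same as deleting that row from the image. The four measurements of an image $W$ are thus

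$$
\mathcal GW=\Big(\mathcal A(W^+),\ \mathcal A(W^-),\ \mathcal A'\big((W^T)^+\big),\ \mathcal A'\big((W^T)^-\big)\Big), \tag{3.1}
$$

and the operator of [1, (3.19)] is

$$
\mathcal M(\Lambda)=\big(\mathcal G\Lambda_1,\dots,\mathcal G\Lambda_c,\ \mathcal D_{\Phi,\Psi}\Lambda\big). \tag{3.2}
$$

### 3.2. The recovery theorem

**Lemma 3.1.** *Let $K\ge1$ and $t\ge2$ be integers and $0<a\le b$. Let $A$ be a linear map on $\mathbb R^N$ with $a\|z\|_2^2\le\|Az\|_2^2\le b\|z\|_2^2$ for all $(K+t)$-sparse $z$. Then, for every $x\in\mathbb R^N$ and every set $S$ with $|S|\le K$,*

$$
(t-1)\|x\|_2^2\le\frac ta\|Ax\|_2^2+\Big(\frac ba-1\Big)\|x_{S^c}\|_1^2. \tag{3.3}
$$

*In particular, if $A$ has the RIP of order $5K$ and level $\delta\le1/3$, then*

$$
\|x\|_2^2\le2\|Ax\|_2^2+\frac1{3K}\|x_{S^c}\|_1^2. \tag{3.4}
$$

*Proof.* The quadratic form $q(z)=\|Az\|_2^2/a-\|z\|_2^2$ is nonnegative on $(K+t)$-sparse vectors. Put $w=x_{S^c}$. If $w=0$, then $q(x)\ge0$ gives (3.3).

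Otherwise, let $y$ be the random vector that equals $\|w\|_1\operatorname{sgn}(w_j)e_j$ with probability $|w_j|/\|w\|_1$. Then $\mathbb Ey=w$ and $q(y)\le(b/a-1)\|w\|_1^2$. For independent copies $y_1,\dots,y_t$ of $y$, the vector

$$
z=x_S+\frac1t\sum_{l=1}^ty_l=x+\frac1t\sum_{l=1}^t(y_l-w)
$$

is $(K+t)$-sparse. The vectors $y_l-w$ are independent and centred, so the mixed terms of $q(z)$ have mean zero. Using $-q(w)\le\|w\|_2^2\le\|x\|_2^2$, we obtain

$$
0\le t\,\mathbb Eq(z)=t\,q(x)+\mathbb Eq(y)-q(w)\le t\,q(x)+\Big(\frac ba-1\Big)\|w\|_1^2+\|x\|_2^2 .
$$

This is (3.3). For (3.4), take $a=2/3$, $b=4/3$ and $t=4K$, and note that $t-1\ge3K$. $\square$

**Theorem 3.2.** *Let $K\ge1$ be an integer, and let $\mathcal A$ and $\mathcal A'$ have the RIP of order $5K$ and level $\delta\le1/3$. Let $\Phi$ and $\Psi$ be arbitrary. Given $\Lambda\in\mathbb R^{c\times n}$, choose a set $S_0$ of positions in $\Lambda$ and sets $S_i$ of positions in $\nabla\Lambda_i$ with $|S_0|\le K$ and $\sum_{i=1}^c|S_i|\le K$. Put*

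$$
\sigma=\|\Lambda-\Lambda_{S_0}\|_1+\sum_{i=1}^c\|\nabla\Lambda_i-(\nabla\Lambda_i)_{S_i}\|_1. \tag{3.5}
$$

*Suppose that $Y=\mathcal M(\Lambda)+Z$ with $\mathcal M$ from (3.2) and $\|Z\|_F\le\varepsilon$. Then, for every solution $\Lambda^\diamond$ of (1.1), the error $D=\Lambda^\diamond-\Lambda$ satisfies*

$$
\|D\|_F+\|\nabla D\|_F\le10\frac{\sigma}{\sqrt K}+48\,\varepsilon, \tag{3.6}
$$

$$
\|D\|_F+\sum_{i=1}^c\|\nabla D_i\|_F\le10\frac{\sigma}{\sqrt K}+48\sqrt c\,\varepsilon, \tag{3.7}
$$

$$
\|D\|_1+\sum_{i=1}^c\|D_i\|_{TV}\le22\,\sigma+96\sqrt K\,\varepsilon. \tag{3.8}
$$

*Proof.* Let $u_i$ be the $\ell_1$-norm of the part of $D_i$ outside $S_0$, and let $v_i=\|(\nabla D_i)_{S_i^c}\|_1$. We compare the two quantities

$$
E=\|D\|_F+\|\nabla D\|_F\qquad\text{and}\qquad\tau=\sum_{i=1}^c(u_i+v_i).
$$

*Feasibility.* Put $\varepsilon_i=\|\mathcal GD_i\|_2$. Both $\Lambda$ and $\Lambda^\diamond$ are feasible, so $\sum_i\varepsilon_i^2\le\|\mathcal M(D)\|_F^2\le4\varepsilon^2$.

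Apply (3.4) to $D_i^+$ and to $D_i^-$, where $S$ consists of the positions of $S_0$ in the respective crop. Every entry of $D_i$ lies in at least one crop, hence

$$
\|D_i\|_F^2\le2\varepsilon_i^2+\frac{2}{3K}u_i^2 .
$$

By (2.1) and (3.1), we have $\|\mathcal A((D_i)_x)\|_2^2+\|\mathcal A'((D_i)_y^T)\|_2^2\le2\varepsilon_i^2$. Applying (3.4) to the two derivatives, with the respective parts of $S_i$, gives

$$
\|\nabla D_i\|_F^2\le4\varepsilon_i^2+\frac{2}{3K}v_i^2 .
$$

Since $2/3<(5/6)^2$, it follows that

$$
\|D_i\|_F\le2\varepsilon_i+\frac{5u_i}{6\sqrt K},\qquad\|\nabla D_i\|_F\le2\varepsilon_i+\frac{5v_i}{6\sqrt K}. \tag{3.9}
$$

Take the Euclidean norm over $i$ in each inequality, bound the Euclidean norms of $(u_i)$ and $(v_i)$ by their sums, and add. This yields

$$
E\le8\varepsilon+\frac{5\tau}{6\sqrt K}. \tag{3.10}
$$

*Minimality.* Write $\lambda=(\Lambda,\nabla\Lambda)$ and $h=(D,\nabla D)$, and let $S$ be the disjoint union of $S_0,\dots,S_c$. Then $\|\lambda_{S^c}\|_1=\sigma$ and $\|h_{S^c}\|_1=\tau$, while $\|h_S\|_1\le\sqrt KE$ by the Cauchy–Schwarz inequality. As in [3], the minimality of $\Lambda^\diamond$ gives

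$$
\|\lambda_S\|_1+\sigma=\|\lambda\|_1\ge\|\lambda+h\|_1\ge\|\lambda_S\|_1-\sqrt KE+\tau-\sigma,
$$

that is,

$$
\tau\le\sqrt KE+2\sigma. \tag{3.11}
$$

*Conclusion.* Inserting (3.10) into (3.11) gives $\tau\le12\sigma+48\sqrt K\varepsilon$. Now (3.10) implies (3.6), and $\|h\|_1\le\sqrt KE+\tau$ implies (3.8). Finally, sum (3.9) over $i$ and use $\|D\|_F\le\sum_i\|D_i\|_F$ and $\sum_i\varepsilon_i\le2\sqrt c\,\varepsilon$. The left side of (3.7) is then at most $8\sqrt c\,\varepsilon+5\tau/(6\sqrt K)$, which proves (3.7). $\square$

The proof uses only that $\Lambda^\diamond$ is feasible and that its objective value does not exceed that of $\Lambda$. If $\Lambda\ge0$, the constraint $W\ge0$ may therefore be added to (1.1).

### 3.3. The original statement

Let $\mathcal B=[\mathcal A\ \mathcal A',\dots,\mathcal A\ \mathcal A']$ be the operator of [1] that applies $\mathcal A$ and $\mathcal A'$ blockwise to $c$ pairs of matrices.

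**Corollary 3.3** ([1, theorem 3.6]). *For $k_0,\dots,k_c\in\mathbb N$, let $K$ be the larger and $k\ge1$ the smaller of the numbers $k_0$ and $\sum_{i=1}^ck_i$, and let $\gamma\ge\xi\sqrt{K/k}$. Assume that*

1. *$\Psi$ has the A-RIP of order $5k_0\gamma^2$ with constants $\mathcal L,\mathcal U$, where $\xi=\mathcal U/\mathcal L$;*
2. *$\mathcal D_{\Phi,\Psi}$ has the D-RIP of order $5k_0\gamma^2$ and level $\delta<1/3$;*
3. *$\mathcal B$ has the RIP of order $5\gamma^2\sum_{i=1}^ck_i$ and level $\delta<1/3$.*

*If $Y=\mathcal M(\Lambda)+Z$ with $\|Z\|_F\le\varepsilon$, then every solution of (1.1) satisfies (3.6)–(3.8) for all sets with $|S_i|\le k_i$, $i=0,\dots,c$.*

*Proof.* Since $\xi\ge1$, we have $\gamma^2\sum_{i=1}^ck_i\ge\gamma^2k\ge K$. Testing assumption 3 on arguments supported in a single block shows that $\mathcal A$ and $\mathcal A'$ have the RIP of order $5K$ and level $\delta$. Theorem 3.2 applies. $\square$

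Estimate (3.8) is [1, (3.22)] with absolute constants. Estimate (3.7) is [1, (3.21)] with its constants made explicit. Estimate (3.6) shows that the factor $\sqrt c$ disappears when the gradient errors are combined in the Euclidean norm.

**Remark 3.4.** Two points in the statement in [1] need care. In both examples below, $\mathcal A,\mathcal A',\Phi,\Psi$ are identities, $Y=0$ and $\varepsilon=\|\mathcal M(\Lambda)\|_F$. All assumptions then hold, and $\Lambda^\diamond=0$.

(a) Estimate [1, (3.21)] is printed with the right side $\sigma/\sqrt K+\varepsilon$ and no constant. In that literal form it is false, and the factor $\sqrt c$ in (3.7) cannot be avoided. Take $n_x=n_y=2$, $k_0=c$ and $k_i=2$, and let each $\Lambda_i$ have one entry equal to $1$ and all others zero. Then $\sigma=0$ and $\varepsilon=\sqrt{3c}$, whereas

$$
\|D\|_F+\sum_{i=1}^c\|\nabla D_i\|_F=\sqrt c+\sqrt2\,c=\frac{1+\sqrt{2c}}{\sqrt3}\,\varepsilon .
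$$

The proposition from which the estimate is derived, [1, proposition 3.5], also has a noise term that grows with the number of blocks.

(b) The statement in [1] does not specify the sizes of the sets $S_i$. We have used $|S_i|\le k_i$, as [1, proposition 3.5] requires. The sizes $k_i\gamma^2$, which occur in the proof of that proposition, would make [1, (3.22)] false for every absolute constant. Indeed, take $c=k_0=k_1=1$, $n_x=n_y$, all entries of $\Lambda$ equal to $1$, and $\gamma^2\ge n$. Then $\sigma=0$ and $\varepsilon\le\sqrt{5n}$, but $\|D\|_1=n$.

### 3.4. Recovery without the shifted measurements

Theorem 3.2 does not use the compressed spectra. In practice it is the shifted measurements that one would like to omit, and the authors of [1] expect this to be possible. Lemma 3.1 confirms it when the order $5k_0\gamma^2\ge5\xi^2K$ in assumptions 1 and 2 is replaced by $52\xi^2K$. For related bounds on the fused lasso under a different isometry condition, see [9].

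**Proposition 3.5.** *Let $\Psi$ have the A-RIP and let $\mathcal D_{\Phi,\Psi}$ have the D-RIP of level $\delta\le1/3$, both of order $52\xi^2K$. Let $\Lambda$, $S_i$ and $\sigma$ be as in theorem 3.2, but take $\mathcal M=\mathcal D_{\Phi,\Psi}$. Then every solution of (1.1) satisfies (3.6) and (3.8) with $\varepsilon$ replaced by $5\varepsilon/(4\mathcal L)$.*

*Proof.* Apply (3.3) to $D$ and $S_0$ with $A=\mathcal D_{\Phi,\Psi}$, $a=2\mathcal L^2/3$, $b=4\mathcal U^2/3$ and $t=\lceil50\xi^2K\rceil$. We have

$$
K+t\le52\xi^2K,\qquad\frac t{t-1}\le\frac{50}{49},\qquad\frac{2\xi^2-1}{t-1}\le\frac1{25K}.
$$

Together with $\|\mathcal D_{\Phi,\Psi}D\|_F\le2\varepsilon$, this gives $\|D\|_F\le5\varepsilon/(2\mathcal L)+\tau/(5\sqrt K)$. Each pixel enters at most four differences, so $\|\nabla D\|_F\le\sqrt8\,\|D\|_F$. Hence

$$
E\le4\|D\|_F\le\frac{10\varepsilon}{\mathcal L}+\frac{4\tau}{5\sqrt K}.
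$$

This implies (3.10) with the new value of $\varepsilon$. Inequality (3.11) is unchanged, and (3.6) and (3.8) follow as before. $\square$

**Remark 3.6.** If $n_y=1<n_x$, the proof of theorem 3.2 holds with the $y$-derivative omitted. The case $n_x=1<n_y$ is symmetric. If $n=1$, there are neither gradients nor shifted measurements. Under the assumptions of corollary 3.3 we may then take $t=\lfloor4\xi^2K\rfloor$ in the last proof, since $K+t\le5k_0\gamma^2$. This gives $E=\|D\|_F\le\sqrt8\,\varepsilon/\mathcal L+\tau/\sqrt{2K}$, so (3.6)–(3.8) hold with $\varepsilon/\mathcal L$ in place of $\varepsilon$.

## 4. Conclusions

The recovery theorem of [1] follows from one variance computation, applied to the crops and the derivatives of each error image. For images with more than one pixel, only the RIP of the shifted measurements is needed. The constants are absolute, apart from a necessary factor $\sqrt c$ when the gradient errors are summed over the channels.

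The compressed spectra alone also give robust recovery, provided that the A-RIP and the D-RIP hold at order $52\xi^2K$. We have not optimized this number, and we do not know whether the original order $5k_0\gamma^2$ suffices for that purpose.
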